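# One Generic Hessian Gives the Rectangular Lower Bound for Exact Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem states that a circuit with $+,-,\times,/,\exp,\ln$ gates that computes softmax attention exactly, with one scalar value per key, has size at least a constant times the tensor rank of a rectangular matrix product. Its proof applies Ax's theorem to the functions inside the circuit and then simulates the circuit by an arithmetic one. We give a short proof that needs neither step. We take one Hessian at one generic point and apply derivations of the real field to its entries. By the chain rule, all the resulting matrices lie in the span of a few rank-one matrices per gate. By direct calculation, they yield the slices of the matrix-multiplication tensor up to rank-one corrections. The argument covers all dimensions and all open input domains, gives an explicit constant, and allows arbitrary $C^2$ gates of fan-in at most two.

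## 1 Introduction

An attention head compares every query with every key and uses the scores to average a list of values (Vaswani et al., 2017). Let the rows of $Q\in\mathbb R^{n\times d}$ be $q_1^\top,\dots,q_n^\top$ and those of $K\in\mathbb R^{m\times d}$ be $k_1^\top,\dots,k_m^\top$. For scalar values $v\in\mathbb R^m$, the head returns

$$
\mathcal A_{n,d,m}(Q,K,v)_i=\sum_{j=1}^m P_{ij}v_j,\qquad P_{ij}=\frac{e^{q_i^\top k_j}}{\sum_{l=1}^m e^{q_i^\top k_l}}. \tag{1}
$$

Although this map has only $n$ outputs, Anonymous (2026) proved that its circuit size is at least a constant times the tensor rank of an $n\times d$ by $d\times(m-1)$ product. That proof locates the score differences inside an arbitrary circuit. To do so, it must control the algebraic relations among nested exponentials and logarithms. *Can the lower bound be proved without studying those relations?*

It can. Whatever its gates compute, a circuit of size $s$ has a Hessian that is built from two matrices with $O(s)$ nonzero entries. We show that this sparsity already forces the bound.

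### 1.1 Our contributions

1. **A short proof of the full theorem.** We prove the finite-size local bound (Theorem 1) and the resulting exponent (Corollary 2). Beyond calculus and linear algebra, we use three textbook facts: the identity theorem, Baire's theorem, and the extension of derivations.
2. **A span lemma for Hessians.** The main step, Lemma 5, follows from the chain rule and the derivative of a matrix inverse. It does not depend on the gate set, so the bound extends to all $C^2$ gates.
3. **Two consequences.** A few more lines recover the exact exp/log gate count of dense attention and the bound for tied queries and keys.

### 1.2 Related work

For exp–log circuits, Theorem 1, Corollary 2, and the statements in Sections 6 and 7 are due to Anonymous (2026). From that paper we take the idea of using linearity in $v$ to reach the exponentials of score differences, but we assume none of its results. Its Appendix F also studies a mixed Hessian, in auxiliary variables, and points out the obstacle to computing all its entries with a small circuit. Our proof never builds a circuit for the Hessian. Table 1 compares the two arguments.

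Saha et al. (2026) set up the circuit model and prove lower bounds for transformers. They too remove the softmax normalization and differentiate a sum of exponentiated scores, using one auxiliary input per score. Lin & Myrisiotis (2026) transfer local circuit bounds of this kind to machines that branch.

The Hessian factorization in Section 4 is standard in automatic differentiation (Griewank & Walther, 2008; Gower & Mello, 2010). Lower bounds from algebraically independent coefficients go back to Motzkin and Belaga (see Bürgisser et al., 1997, Chapter 5). It is also standard to view the matrix of a linear circuit as a polynomial in its edge labels (see Kumar & Volk, 2020). Such arguments count parameters, whereas ours also uses the fact that each parameter moves the matrix in a direction of low rank. The growth argument in Lemma 4 is classical.

**Table 1: The two proofs of Theorem 1.**

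| | Anonymous (2026) | This paper |
|---|---|---|
| Independence is studied for | functions inside the circuit | the explicit functions $e^{q_i^\top(k_j-k_m)}$ |
| Transcendence step | Ax (1971), on complex germs along a generic line | comparison of growth rates |
| Passage to tensor rank | exp–log span theorem, coefficient extraction, bilinearization | one matrix identity |
| Gates covered | $+,-,\times,/,\exp,\ln$ | all $C^2$ gates of fan-in at most two |

## 2 Circuit Model and Total-Size Lower Bound

### 2.1 Circuit model and preliminaries

A *circuit* is a finite directed acyclic graph whose nodes are inputs, real constants, and gates. Each gate applies a $C^2$ function, defined on an open subset of $\mathbb R$ or $\mathbb R^2$, to one or two earlier nodes. Any node may be an output, and the size is the number of gates. An *extended arithmetic circuit* (eAC) is a circuit whose gates are $+,-,\times,/,\exp,\ln$. A circuit *computes $f$ on $U$* if, throughout $U$, all gates are defined and the outputs equal $f$.

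Write $[n]=\{1,\dots,n\}$, and let $E_{ij}$ be a matrix unit. The product of an $n\times d$ matrix and a $d\times\ell$ matrix consists of the bilinear forms $x_i^\top y_j$, whose matrices are $E_{ij}\otimes I_d$. Its real tensor rank $\mathrm R(\langle n,d,\ell\rangle)$ is therefore the least number of rank-one matrices whose real span contains $E_{ij}\otimes I_d$ for all $(i,j)\in[n]\times[\ell]$. We set

$$
\omega(1,a,1)=\liminf_{N\to\infty}\ \log_N \mathrm R(\langle N,\lceil N^a\rceil,N\rangle).
$$

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(xy)=xD(y)+yD(x)$. It satisfies $D(0)=D(1)=0$, but need not be continuous or $\mathbb R$-linear. Applied entrywise to matrices, it obeys $D(XY)=(DX)Y+X(DY)$.

**Fact** (Lang, 2002, Chapter VIII, §5). *If $x_1,\dots,x_r\in\mathbb R$ are algebraically independent over $\mathbb Q$, then some derivation sends $x_1$ to $1$ and $x_2,\dots,x_r$ to $0$.*

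Indeed, complete the $x_i$ to a transcendence basis of $\mathbb R$ and take $\partial/\partial x_1$ on the field that the basis generates. In characteristic zero, a derivation extends to every algebraic extension.

### 2.2 Total-size lower bound

**Theorem 1 (Local lower bound).** *Let $n,d\ge1$ and $m\ge2$, and let $U\subseteq\mathbb R^{nd+md+m}$ be nonempty and open. If a circuit of size $s$, in particular an eAC, computes $\mathcal A_{n,d,m}$ on $U$, then*

$$
\mathrm R(\langle n,d,m-1\rangle)\le 80\,s .
$$

**Corollary 2 (Rectangular exponent).** *For fixed $0<a\le1$, the smallest eAC that computes $\mathcal A_{N,\lceil N^a\rceil,N}$ on all inputs has size $N^{\omega(1,a,1)+o(1)}$.*

### 2.3 Proof overview

Two runs of the circuit give the sum of the functions $t_{ij}=e^{q_i^\top(k_j-k_m)}$. The query–key block of its Hessian is $\sum t_{ij}B_{ij}$, where $B_{ij}$ is $E_{ij}\otimes I_d$ plus a matrix of rank at most one. We would like to isolate $B_{ij}$ by varying $t_{ij}$ alone, with $Q$ and $K$ fixed. No change of the input does this, but at a generic point a derivation does (Section 3). All derivations send the Hessian into the span of the same $O(s)$ rank-one matrices (Section 4), and the rank bound follows (Section 5).

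## 3 The Exponential Sum and Its Hessian

Let $z=(Q,K)\in\mathbb R^p$, where $p=(n+m)d$. With $(i,j)$ ranging over $[n]\times[m-1]$, define

$$
t_{ij}(z)=e^{q_i^\top(k_j-k_m)}=\frac{P_{ij}}{P_{im}},\qquad \Phi(z)=\sum_{i=1}^n\frac1{P_{im}}=n+\sum_{i,j}t_{ij}(z).
$$

**Proposition 3 (Removing the normalization).** *Under the hypothesis of Theorem 1, a circuit of size at most $5s$ computes $\Phi$ on a nonempty open set $V\subseteq\mathbb R^p$.*

*Proof.* Let $e_m$ be the last standard basis vector of $\mathbb R^m$. Choose a nonempty open set $V$, a vector $v^\star$, and $\varepsilon>0$ with $V\times\{v^\star,v^\star+\varepsilon e_m\}\subseteq U$. Since (1) is linear in $v$,

$$
\Phi(z)=\sum_{i=1}^n\frac{\varepsilon}{\mathcal A(z,v^\star+\varepsilon e_m)_i-\mathcal A(z,v^\star)_i}.
$$

This uses two copies of the circuit and fewer than $3n$ further gates.

It remains to check that $n\le s$. The $v$-gradient of output $i$ is row $i$ of $P$. This row has $m\ge2$ nonzero entries, so the output is neither an input nor a constant. The row also determines $t_{i1}$, and the functions $t_{11},\dots,t_{n1}$ are distinct on $V$. Hence the outputs are $n$ distinct gates. $\square$

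Let $B$ be the submatrix of the Hessian $\nabla^2\Phi$ with rows indexed by the coordinates of $q_1,\dots,q_n$ and columns by those of $k_1,\dots,k_{m-1}$. For $j<m$ we have $\nabla_{k_j}\Phi=\sum_i t_{ij}q_i$. Differentiating in the queries gives

$$
B=\sum_{i,j}t_{ij}B_{ij},\qquad B_{ij}=E_{ij}\otimes\bigl(I_d+(k_j-k_m)q_i^\top\bigr). \tag{2}
$$

We next choose the point at which to evaluate (2). Theorem 1 needs only the case $F=\mathbb Q$ of the following lemma.

**Lemma 4 (A generic point).** *Let $F$ be a countable subfield of $\mathbb R$. Every nonempty open set $V\subseteq\mathbb R^p$ contains a point $z^\star$ whose $p$ coordinates, together with the $n(m-1)$ numbers $t_{ij}(z^\star)$, are algebraically independent over $F$.*

*Proof.* Substituting $z$ and the $t_{ij}(z)$ into a nonzero polynomial over $F$ gives a nonempty finite sum

$$
g(z)=\sum_\alpha c_\alpha(z)\,e^{h_\alpha(z)},\qquad h_\alpha(z)=\sum_{i,j}\alpha_{ij}\,q_i^\top(k_j-k_m),
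$$

with distinct exponent vectors $\alpha$ and nonzero polynomials $c_\alpha$. The quadratic forms $h_\alpha$ are distinct, because $\alpha_{ij}$ is the coefficient of $Q_{i1}K_{j1}$ in $h_\alpha$.

Pick $\xi\in\mathbb R^p$ at which all the $c_\alpha$ are nonzero and the $h_\alpha$ take distinct values. Then

$$
g(\lambda\xi)=\sum_\alpha c_\alpha(\lambda\xi)\,e^{\lambda^2h_\alpha(\xi)},
$$

and each $c_\alpha(\lambda\xi)$ is a nonzero polynomial in $\lambda$. As $\lambda\to\infty$, the term with the largest $h_\alpha(\xi)$ dominates, so $g\not\equiv0$.

Since $g$ is real analytic on $\mathbb R^p$, its zero set is closed and has empty interior. There are countably many such $g$, so by Baire's theorem their zero sets do not cover $V$. $\square$

## 4 A Span Lemma for Hessians

**Lemma 5 (Hessian span lemma).** *Suppose that a circuit of size $\sigma$ computes a scalar function $f$ near $z^\star\in\mathbb R^p$. Then there is a set of at most $8\sigma$ rank-one matrices whose real span contains $D\bigl(\nabla^2f(z^\star)\bigr)$ for every derivation $D$.*

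*Proof.* **1. The Hessian is built from two sparse matrices.** List the nodes $y_1,\dots,y_L$ in topological order, with the $p$ inputs first. Write gate $u$ as $y_u=\varphi_u(y_1,\dots,y_L)$, where $\varphi_u$ depends on at most two coordinates, both earlier than $u$. All partial derivatives below are evaluated at $z^\star$ or at the corresponding node values, so all matrices are real.

Define the $L\times L$ matrix $A$ by $A_{uw}=\partial\varphi_u/\partial y_w$ if $u$ is a gate, and $A_{uw}=0$ otherwise. It is strictly lower triangular and has at most $2\sigma$ nonzero entries. Put $J=(I-A)^{-1}$.

By the chain rule, the Jacobian $G=\partial y/\partial z$ satisfies $G=\begin{bmatrix}I_p\\0\end{bmatrix}+AG$. Thus $G$ consists of the first $p$ columns of $J$. The second-order chain rule at gate $u$ reads

$$
\nabla^2y_u=\sum_{w<u}A_{uw}\nabla^2y_w+G^\top(\nabla^2\varphi_u)\,G .
$$

Inputs and constants have zero Hessian. By induction, $\nabla^2f=G^\top MG$ for some linear combination $M$ of the matrices $\nabla^2\varphi_u$. Each of these has at most four nonzero entries, so $M$ has at most $4\sigma$. Hence $\nabla^2f$ is the leading $p\times p$ block of

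$$
H=J^\top MJ .
$$

**2. Derivations preserve the sparsity.** Applying $D$ to $(I-A)J=I$ gives $DJ=J(DA)J$. The product rule then gives

$$
DH=J^\top(DA)^\top H+J^\top(DM)J+H(DA)J. \tag{3}
$$

Each of the three terms has the form

$$
XSY=\sum_{u,w}S_{uw}\,(\text{column }u\text{ of }X)(\text{row }w\text{ of }Y),
$$

where $X$ and $Y$ do not depend on $D$. Since $D(0)=0$, the middle factor $S$ vanishes outside the support of $A^\top$, $M$, or $A$, respectively. So $DH$ lies in the span of at most $2\sigma+4\sigma+2\sigma$ outer products that do not depend on $D$. Their nonzero leading $p\times p$ blocks form the required set. $\square$

The lemma does not require $D$ to vanish on the circuit's constants. They enter (3) only through the entries of $A$ and $M$, on which $D$ may take any values.

## 5 From the Span Lemma to the Total-Size Lower Bound

*Proof of Theorem 1.* Take the circuit and the set $V$ from Proposition 3. Choose $z^\star\in V$ by Lemma 4 with $F=\mathbb Q$, and evaluate (2) there.

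By the Fact, for each $(i,j)$ there is a derivation $D_{ij}$ that sends $t_{ij}$ to $1$ and vanishes on the other $t_{i'j'}$ and on all coordinates of $z^\star$. The entries of every $B_{i'j'}$ are integer polynomials in those coordinates, so $D_{ij}$ vanishes on them too. Therefore

$$
D_{ij}B=B_{ij}.
$$

Apply Lemma 5 with $\sigma\le5s$ and restrict to the rows and columns of $B$. It follows that all the $B_{ij}$ lie in the span of one set of at most $40s$ rank-one matrices.

The $B_{ij}$ have disjoint supports. Each has an entry $1+(K_{j1}-K_{m1})Q_{i1}$, which is nonzero because the coordinates of $z^\star$ are algebraically independent. So the $B_{ij}$ are linearly independent, and $n(m-1)\le40s$.

Now add to the set the $n(m-1)$ rank-one matrices $E_{ij}\otimes\bigl((k_j-k_m)q_i^\top\bigr)$. By (2), the enlarged span contains every $E_{ij}\otimes I_d$. Hence

$$
\mathrm R(\langle n,d,m-1\rangle)\le40s+n(m-1)\le80s.\qquad\square
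$$

The exponent follows by the usual accounting.

*Proof of Corollary 2.* Write $\omega=\omega(1,a,1)$. Theorem 1, monotonicity of rank in the dimensions, and the definition of $\omega$ give

$$
80s\ge\mathrm R(\langle N-1,\lceil(N-1)^a\rceil,N-1\rangle)\ge N^{\omega-o(1)}.
$$

For the upper bound, fix $\delta>0$. Choose an integer $b\ge2$ such that $r=\mathrm R(\langle b,h,b\rangle)\le b^{\omega+\delta}$, where $h=\lceil b^a\rceil\le b$. The $b^2$ output forms are linearly independent, so $r\ge b^2$.

Applying this rank decomposition recursively to depth $\ell$ computes $\langle b^\ell,h^\ell,b^\ell\rangle$ with $T(\ell)\le rT(\ell-1)+O(b^{2\ell})$ gates. Thus $T(\ell)=O(\ell r^\ell)$. For $\ell=\lceil\log_bN\rceil$ we have $b^\ell\ge N$ and $h^\ell\ge\lceil N^a\rceil$, so padding with zeros computes $QK^\top$ with $O(N^{\omega+\delta}\log N)$ gates.

Another $O(N^2)$ gates evaluate (1), with all denominators positive. Since $\omega+\delta\ge2$ and $\delta$ is arbitrary, the claim follows. $\square$

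## 6 Exact Exp/Log Gate Count

Lemma 4 can also replace Ax's theorem in the gate count for dense attention. The value-differentiation step below follows Anonymous (2026).

**Corollary 6.** *On every nonempty open set $U$, the least number of exp and ln gates in an eAC computing $\mathcal A_{n,d,m}$ is $n(m-1)$.*

*Proof.* The outputs are rational functions of $v$ and the $t_{ij}$, with positive denominators, so $n(m-1)$ exponentials suffice.

Conversely, suppose that an eAC uses $r$ such gates. Choose $v^\star$ and a nonempty open $V$ with $V\times\{v^\star\}\subseteq U$. Let $F$ be the field generated by the entries of $v^\star$ and the circuit's constants, and take $z^\star\in V$ from Lemma 4. Let $F'$ be generated over $F(z^\star)$ by the values of the $r$ gates at $(z^\star,v^\star)$.

Every node value at this point lies in $F'$. By the chain rule, so does every first partial derivative of a node. Thus $F'$ contains each $P_{ij}=\partial\mathcal A_i/\partial v_j$, and hence each $t_{ij}$. The $t_{ij}$ are algebraically independent over $F(z^\star)$, while $F'$ has transcendence degree at most $r$ over that field. So $r\ge n(m-1)$. $\square$

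## 7 Extensions and Scope

**Tied self-attention.** The proof is unaffected when one matrix supplies both the queries and the keys.

**Corollary 7.** *Let $N=n+m$ with $n\ge1$ and $m\ge2$. If a circuit of size $s$ computes $(Z,v)\mapsto\mathcal A_{N,d,N}(Z,Z,v)$ on a nonempty open set, then $\mathrm R(\langle n,d,m-1\rangle)\le80s$.*

*Proof.* Name the rows of $Z$ as $q_1^\top,\dots,q_n^\top,k_1^\top,\dots,k_m^\top$. Apply the proof of Proposition 3 to the first $n$ outputs and the last value coordinate. It gives a circuit of size at most $5s$ for

$$
\Phi+\sum_{i,i'\in[n]}e^{q_i^\top(q_{i'}-k_m)}.
$$

The added sum does not involve $k_1,\dots,k_{m-1}$, so the block $B$ is still given by (2). The rest of the proof of Theorem 1 applies unchanged. $\square$

**Scope.** Anonymous (2026) also proves a structural theorem placing the score differences in the $\mathbb Q$-span of a circuit's exponential inputs and logarithm outputs, modulo constants. That theorem yields the exp/log count for every rational score family. Our argument bypasses these two statements and does not reprove them. Like the earlier proof, it concerns exact real computation and gives no bound for approximate attention.

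## 8 Conclusion

The rectangular lower bound follows from two descriptions of one Hessian. The formula for attention writes its query–key block as a combination of near-copies of the matrix-multiplication slices, with algebraically independent coefficients. The circuit writes it in terms of two sparse matrices. Derivations separate the slices in the first description and produce only $O(s)$ rank-one directions in the second.

## Reproducibility Statement

Sections 3–5 contain the complete proofs of Theorem 1 and Corollary 2. No step relies on computation or data.

## AI Use Statement

The proof and the text were produced by an AI model, Claude. They have not been formally verified or independently refereed.
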